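# Robust Set Reconciliation within 1+ε in Every Finite Metric Space, with Quasi-Polynomial Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, two parties hold $n$ points each. Apart from $k$ true differences, their points agree up to small perturbations, and one party wants to repair the true differences after receiving a short message. A repair is judged by the earth mover's distance (EMD) that it leaves, relative to the best repair of $k$ points. The published protocols lose a factor of $O(d)$ in $d$ dimensions, or a factor of $O(\log n)$. We show that the factor can be $1+\varepsilon$, in every finite metric space. Our protocol uses public randomness and one message of $2^{(\log(kL)/\varepsilon)^{O(1)}}$ bits, where $L$ is logarithmic in $n$ and in the size and aspect ratio of the space. For fixed $\varepsilon$, this is quasi-polynomial in $k$ and $L$. The result concerns communication only, and local computation is unrestricted. The main tool is a linear sketch that estimates how much the EMD changes when a few points are moved, without estimating the EMD itself.

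## 1. INTRODUCTION

Two replicas of a set can be synchronized with communication proportional to the number of elements on which they disagree [14]. For numerical data this number is often as large as the set, since rounding or measurement noise changes every element slightly. Chen, Konrad, Yi, Yu and Zhang [7] introduced *robust set reconciliation* for this situation. The aim is to pay only for the few large discrepancies, and to come close to the best result that correcting them could give.

### 1.1 Motivation

How close one can come matters a great deal. The guarantee of a protocol with approximation ratio $C$ is already met by doing nothing, unless the true differences account for more than a $1-1/C$ fraction of the distance between the sets. The guarantee even permits the sets to end up farther apart than they began. When all $n$ points carry noise, it is easy to be in this regime. A ratio of $1+\varepsilon$ instead secures essentially the whole benefit of the best repair.

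The obvious approach is to sketch the EMD and use the sketch to evaluate each possible repair. This inherits the error of the sketch, which is large for the published small sketches, even in the plane. However, choosing a repair only requires *comparing* repairs. We show that comparison is possible to any fixed accuracy, with no assumption on the geometry.

### 1.2 Problem Definition

Let $U$ be a metric space of $N\ge2$ points, known to both parties. We write $|uv|$ for distance and assume that nonzero distances lie in $[1,\Phi]$. Alice and Bob hold multisets $S_A,S_B$ of $n$ points each. Put $L=\log(4nN\Phi)$, with logarithms in base 2. For the grid $[\Delta]^d$ under any $\ell_p$ norm, $L=O(\log n+d\log\Delta)$.

**Definition 1 (EMD)** *$\mathrm{EMD}(S_A,S_B)$ is the least total length of a perfect matching between $S_A$ and $S_B$. For $1\le k\le n$, $\mathrm{EMD}_k(S_A,S_B)$ is the least value of $\mathrm{EMD}(S_A,S'_B)$ when $S'_B$ is obtained by replacing at most $k$ points of $S_B$ with points of $S_A$.*

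**Definition 2 (Robust set reconciliation)** *The parties share random bits, and Alice sends one message. Bob then relocates at most $k$ of his points to obtain $S'_B$. He achieves ratio $C$ if $\mathrm{EMD}(S_A,S'_B)\le C\cdot\mathrm{EMD}_k(S_A,S_B)$.*

As in the protocols of [7, 15], Bob's new points may be any points of $U$.

We use the following vector notation. A *demand* is a vector $y\in\mathbb Z^U$ with sum zero, and $y(C)=\sum_{u\in C}y(u)$. A *move* is a demand $\delta_u-\delta_v$. The norm $\|y\|$ is the least cost of a flow with divergence (outflow minus inflow) $y$, where one unit on the arc $uv$ costs $|uv|$. It is attained by a matching of the positive units to the negative units. Thus $\mathrm{EMD}(S_A,S_B)=\|\mathbf 1_{S_A}-\mathbf 1_{S_B}\|$.

### 1.3 Our Contributions

1. For every finite metric space and $0<\varepsilon\le1/4$, we achieve ratio $1+\varepsilon$ with probability $1-1/(4n)$, using one message of
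$$2^{(\log(kL)/\varepsilon)^{O(1)}}$$
bits and unrestricted computation (Theorem 2). All hidden constants are absolute. If $\varepsilon$ is fixed and $k,L$ are polylogarithmic in $n$, the message has $2^{(\log\log n)^{O(1)}}$ bits. For some constant $c>0$, it still has $n^{o(1)}$ bits when $k,L\le2^{(\log n)^c}$ and $\varepsilon=(\log n)^{-c}$.

2. We construct a linear sketch of a demand $y$ with $\|y\|_1\le4n$. Given any fixed sum $w$ of $m$ moves, unknown to the encoder, it estimates $\|y+w\|-\|y\|$ within $\varepsilon(\|y\|+\|w\|)$ with probability $0.9$. Its size is as above, with $m$ in place of $k$ (Theorem 1).

3. With a second message, Bob's new points can be taken from $S_A$ (Corollary 1). The original definition in [7] asks for this, but as noted in [15], neither earlier protocol provides it.

The earlier protocols run in polynomial time and communicate an amount linear in $k$. Ours does neither, so they remain preferable when a large ratio is acceptable.

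### 1.4 Related Work

Chen et al. [7] obtain ratio $O(d)$ on $[\Delta]^d$ by exactly reconciling the cell counts of a randomly shifted quadtree. They also show that a constant ratio needs $\Omega(k\log(\Delta^d/k)\log\Delta)$ bits one-way, for $k<\Delta^{d/2}$. Mitzenmacher and Morgan [15] obtain ratio $O(\log n)$ in spaces with suitable locality sensitive hashing, and ask what is possible without the restriction to polynomial time. Our encoder follows the plan of [7], but reconciles only a random selection of the cells.

Indyk and Price [10] achieve ratio $1+\varepsilon$ for sparse recovery of nonnegative vectors under planar EMD. A difference of two sets is signed, so their result does not apply here. Backurs et al. [4] reduce sparse recovery in a norm to sketching that norm. For planar EMD, the sketch of [1] has approximation $O(1/\delta)$ and size about $\Delta^\delta$, while every embedding into $\ell_1$ has distortion $\Omega(\log\Delta)$ [9].

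Our proof draws on several earlier ideas. Solving a transportation problem with a preconditioner and a restarted first-order method follows Sherman [19]. The usual tree preconditioners have condition number at least logarithmic in the input parameters, which is too large for us, and our main technical step is to replace them. The pivots in that step are related to the splitters of Saks and Seshadhri [18]. The summation over scales that analyzes them is in the spirit of Jones [11] and David and Semmes [8]. We also use rounding to portals [3], the exchange property of minimum-cost flows [16], and exponentiated gradient updates [12]. Subsampling a tree comes from work on edit distance [2]. Recent approximation schemes for that problem [13, 17] also bound the total deviation of an optimal path over all scales.

## 2. THE ALGORITHM

### 2.1 Comparison at a Known Scale

Sections 2 and 3 prove the following statement. Section 4 derives the theorems from it.

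**Proposition 1** *Let $m\ge1$, $0<\varepsilon\le1/4$ and $1\le R\le8m\Phi/\varepsilon$. There is a random linear sketch of $2^{(\log(mL)/\varepsilon)^{O(1)}}$ bits with the following property. Fix a demand $y$ with $\|y\|_1\le4n$ and a nonzero sum $w$ of at most $m$ moves, such that $\|y\|,\|y+w\|\le R$. From $w$ and the sketch of $y$, one can compute $\|y+w\|-\|y\|$ within $O(\varepsilon R)$ with probability at least $0.9$.*

We let $\xi$ stand for either $y$ or $y+w$. Replace each distance by $\min(|uv|/R,1)$. This divides $\|\xi\|$ by exactly $R$, since a matching that uses a truncated distance costs at least 1. Now the diameter and $\|\xi\|$ are at most 1, and nonzero distances are at least $1/R$.

Let $K$ be the least power of two above $(mL/\varepsilon)^{a}$, for a large absolute constant $a$. Set
$$\kappa=\log K,\quad h=\lceil\log R\rceil+10\kappa,\quad I=3\kappa+1+\lceil1/\varepsilon\rceil,$$
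$$P_i=K^{4(I+1-i)}\ \ (0\le i\le I),\quad P=P_0 .$$
Then $K$ exceeds any required constant multiple of $m$, $1/\varepsilon$ and $(h+1)\log N$. Call a quantity *moderate* if it is at most $2^{(\kappa/\varepsilon)^{O(1)}}$. The analysis will fix two further parameters, $T=(\kappa/\varepsilon)^{O(1)}$ and a moderate $M$.

### 2.2 The Encoding Algorithm

The first three steps use only the public randomness.

1. *Build a tree.* For every $r>0$, there is a random partition of $U$ into parts of diameter at most $r$ that separates any $u,v$ with probability $O(\log N)|uv|/r$ [5, 6]. Draw one for each of $r=2^{-1},\dots,2^{-h}$. The *cells* of level $j$ are the parts of the common refinement of the first $j$ partitions. They have *size* $\rho(C)=2^{-j}$. The root is $U$, and the cells of level $h$ are singletons. Cells on different levels count as different. We write $C'\preceq C$ if $C'$ is below $C$, and both "below" and "ancestor" allow equality. For $u\ne v$, let $u\wedge v$ be the lowest cell containing both.

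2. *Select cells.* For each *round* $r=1,\dots,T$, make $M$ independent *trials*, in each of which every cell tosses a fair coin. A cell $C'\preceq C$ is *reached* from $C$ in a trial if all cells on the path from $C$ to $C'$, other than $C$, show heads. This has probability $\rho(C')/\rho(C)$. Let $\mathcal A_{T+1}$ contain only the root. For $r=T,\dots,1$, let $\mathcal A_r$ contain the cells reached from a cell of $\mathcal A_{r+1}$ in some trial of round $r$. Let $\mathcal A_0$ contain the cells at most $8\kappa$ levels below a cell of $\mathcal A_1$.

3. *Add probes.* Give every cell an independent uniform tag in $[0,1]$. A cell $C'\preceq C$ is a *probe* of $C$ if its tag is at most $\omega(C',C)=\min(1,P^3\rho(C')/\rho(C))$. *Mark* all probes of cells in $\mathcal A_0$. Note that every cell is its own probe.

4. *Compress the marked counts.* Put $M_1=2K^9P^3(KM)^T$ and $s=400K^2M_1$. Give the cells distinct nonzero labels in the smallest prime field with more than $\max(KN,4n)$ elements. The sketch consists of the sums $\sum_{C\text{ marked}}y(C)\,\mathrm{label}(C)^i$ for $0\le i<2s$.

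The sketch is linear and has moderate size. Any $2s$ columns of the Vandermonde matrix in step 4 are independent, and $|y(C)|\le2n$. So the sketch determines all marked counts if at most $s$ of them are nonzero.

A union bound over ancestors and trials gives, by induction, $\Pr[C\in\mathcal A_r]\le(KM)^{T+1-r}\rho(C)$ for $r\ge1$. Two more union bounds over ancestors give
$$\Pr[C\text{ is marked}]\le M_1\rho(C).\tag{1}$$

### 2.3 The Decoding Algorithm

We describe the decoder as if it could inspect the whole tree. Section 3.5 shows that its output depends only on the marked counts. Fix an order on $U$, and call the first point of a cell its *leader*.

1. *Separate the cells.* Add $K^{-2}\rho(u\wedge v)$ to the distance of every pair $u\ne v$. The result is a metric, and all distances and norms in the rest of Sections 2 and 3 refer to it. It satisfies
$$K^{-2}\rho(u\wedge v)\le|uv|\le2\rho(u\wedge v).\tag{2}$$

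2. *Classify the cells.* Define
$$\nu(C)=\sum_{C'\preceq C}\rho(C')\min(|y(C')|,4P).$$
Let $\hat\nu(C)$ be the same sum restricted to the probes of $C$, with each term divided by $\omega(C',C)$. Examine cells starting from the root. An examined cell is *light* if $\hat\nu(C)<K^{-3}\rho(C)$, and *dense* if $\hat\nu(C)>P\rho(C)$. Otherwise it is *open*, and its children are examined.

3. *Form the core.* Obtain $y^\circ$ from $y$ by erasing its entries in light cells and moving its entries in each dense cell to that cell's leader. Write $\xi^\circ$ for $y^\circ$ or $y^\circ+w$, respectively. A cell is *primary* if it is open, is dense, or meets the support of $w$. Let $X$ be the set of leaders of primary cells. It supports $\xi^\circ$. The *core* consists of all cells that meet $X$.

4. *Estimate costs on the core.* Let $\mathcal D_i$ be the set of maximal examined cells with $\hat\nu(C)>P_i\rho(C)$. For $u,v\in X$, put $c_i(uv)=0$ if they lie in the same cell of $\mathcal D_i$, and $c_i(uv)=|uv|$ otherwise. Let $\mathrm{opt}_i(\xi^\circ)$ be the least $c_i$-cost of a flow on $X$ with divergence $\xi^\circ$. Using the procedure of Section 3.4, estimate the average of $\mathrm{opt}_i(\xi^\circ)$ over the last $\lceil1/\varepsilon\rceil$ indices $i\le I$. Output the estimate for $y^\circ+w$ minus the estimate for $y^\circ$.

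Ancestors of primary cells are primary. Hence a core cell that is not primary has the same leader as its parent, and $X$ contains the leader of every core cell. Also, $\mathcal D_0$ is the set of dense cells, and each cell of $\mathcal D_i$ is below a cell of $\mathcal D_{i+1}$.

Step 4 will access the input in a restricted way. The *view* of a core cell $C$ consists of the values of $\hat\nu$ and $y$ on all cells at most $8\kappa$ levels below an ancestor of $C$. For each of these cells, the view and $w$ determine its class, its $y^\circ$-count, and whether it belongs to the core or to $\mathcal D_i$.

An *averaging procedure* runs for $T$ rounds and has a moderate parameter $W$. In each round, every core cell $C$ asks at most $W$ questions of the form
$$\sum_{\text{core }C'\preceq C}\frac{\rho(C')}{\rho(C)}\,\varphi(C').\tag{3}$$
Here $|\varphi|\le W$, and $\varphi(C')$ must be determined by the view of $C'$ and the answers that ancestors of $C'$ received in earlier rounds. Each answer may have an arbitrary error of at most $1/W$. The output is a function of the root's answers.

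## 3. ANALYSIS

We start with the idea. Adding $m$ moves changes an optimal flow along only $m$ paths. Dense cells have tiny total size, so their interiors hardly affect these paths. Light cells contribute nearly the same amount to both norms. After discarding both, we are left with a core in which the number of cells roughly doubles from one level to the next. The fair coins of the encoder sample such a tree well.

The difficulty is that each round of the procedure multiplies the size of the sketch. We can therefore afford far fewer rounds than the tree has levels. Sections 3.2 and 3.3 construct a family of circulations that generates all circulations with only polylogarithmic overhead in $P$. Gradient descent over this family then needs few rounds.

### 3.1 Pruning the Input

**Lemma 1** *With probability at least $0.98$, step 1 of the decoder increases each $\|\xi\|$ by at most $1/K$, and every cell satisfies*
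$$|\hat\nu(C)-\nu(C)|\le K^{-2}\max(\nu(C),K^{-4}\rho(C)).$$

PROOF. The expectation of $\rho(u\wedge v)$ is $O(h\log N)$ times the distance before step 1. Apply this to a fixed optimal matching and use Markov's inequality.

The nonconstant terms of $\hat\nu(C)$ are independent and at most $4\rho(C)/P^2$. By the Chernoff bound, a given cell fails with probability at most $2\exp(-K^{-8}P^2/12)\le e^{-K}$. There are at most $KN$ cells. □

We assume these events from now on. By (2), a matching of cost at most 2 satisfies
$$\sum_C\rho(C)\cdot\#\{\text{arcs with exactly one end in }C\}\le4K^2.\tag{4}$$
In particular, $\nu(U)\le\sum_C\rho(C)|y(C)|\le4K^2$.

Open and dense cells have $\hat\nu=(1\pm K^{-2})\nu$. Since $\nu$ is superadditive, disjoint open or dense cells $C_1,C_2,\dots$ below an open cell $C$ satisfy
$$\textstyle\sum_j\hat\nu(C_j)\le(1+3K^{-2})\hat\nu(C).\tag{5}$$
The cells of $\mathcal D_i$ have total size at most $2\nu(U)/P_i\le8/K^2$. Moreover, for $i<I$,
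$$\sum_{D\in\mathcal D_i,\ D\preceq C}\rho(D)\le2K^{-4}\rho(C)\quad\text{if $C$ is not below a cell of }\mathcal D_{i+1}.\tag{6}$$
Indeed, if this sum is nonempty, then $C$ is open and $\hat\nu(C)\le P_{i+1}\rho(C)$, so (5) applies.

**Lemma 2** *Consider two flow problems on a complete graph, with nonnegative symmetric costs, demands $y_1,y_2$, and optimal cost functions $f_1,f_2$. Let $B_1,B_2,\dots$ be disjoint vertex sets. Suppose that the demands agree outside these sets and have equal totals on each set. Suppose that both costs are at most $r_j$ on edges inside $B_j$, and agree on all other edges. Then, for any sum $w'$ of $m'$ moves,*
$$\big|[f_1(y_1+w')-f_1(y_1)]-[f_2(y_2+w')-f_2(y_2)]\big|\le2m'\textstyle\sum_jr_j.$$

PROOF. Adding the moves one at a time reduces the claim to $w'=\delta_u-\delta_v$. Take optimal integral flows $F_1$ for $y_1$ and $F_2$ for $y_2+w'$, viewed as multisets of arcs. Contract every $B_j$. The arcs of $F_2$ and the reversed arcs of $F_1$ together have divergence $w'$ in the contracted graph. Hence they contain a simple path from the image of $u$ to the image of $v$.

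Let this path use $F_2'\subseteq F_2$ and the reverse of $F_1'\subseteq F_1$. Complete it to a path from $u$ to $v$ by a set $E$ of at most one arc inside each $B_j$. Then $(F_1\setminus F_1')\cup F_2'\cup E$ routes $y_1+w'$. Likewise, $(F_2\setminus F_2')\cup F_1'$ with the reverse of $E$ routes $y_2$. Thus
$$f_1(y_1+w')+f_2(y_2)\le f_1(y_1)+f_2(y_2+w')+2\textstyle\sum_jr_j.$$
The other direction is symmetric. □

**Lemma 3** *For $1\le i\le I$, we have $\mathrm{opt}_i(\xi^\circ)\le1+O(1/K)$ and*
$$\mathrm{opt}_i(y^\circ+w)-\mathrm{opt}_i(y^\circ)=\|y+w\|-\|y\|\pm O(1/K).$$

PROOF. Let $C$ be light, and let $y_C$ be the restriction of $y$ to $C$. Since $\nu(C)\le2K^{-3}\rho(C)$, the integer $y(C)$ is zero. We can route $y_C$ by sending $y(C')$ units from the leader of each $C'\prec C$ to the leader of its parent. The edges used have total length at most $4\nu(C)$, and $y_C$ sums to zero on each connected component that they form. Apply Lemma 2 to these components and to the demands $y_C$ and $0$. For every demand $e$, we get
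$$\|y_C-e\|\ge\|y_C\|+\|e\|-O(K^{-3})\rho(C)\|e\|_1.\tag{7}$$

Put $\xi^\flat=\xi-\sum_{C\text{ light}}y_C$, and take an optimal matching for $\xi$. Write the divergence of its arcs inside a light cell $C$ as $y_C-e_C$. Only $w$ and the arcs with exactly one end in $C$ contribute to $e_C$. So $\sum_C\rho(C)\|e_C\|_1\le4K^2+2m$ by (4).

The remaining arcs route $\xi^\flat+\sum e_C$, and hence cost at least $\|\xi^\flat\|-\sum\|e_C\|$. Adding (7) over the light cells gives a lower bound on $\|\xi\|$. With the triangle inequality for the upper bound, we obtain
$$\|\xi\|=\|\xi^\flat\|+\sum_{C\text{ light}}\|y_C\|\pm O(1/K).$$
The sum is the same for both choices of $\xi$, so it cancels in the difference.

Now apply Lemma 2 twice. On $U$, with the sets of $\mathcal D_0$, it takes us from $\xi^\flat$ to $\xi^\circ$. On $X$, with the sets of $\mathcal D_i$, it takes us from distances to the costs $c_i$. Each application changes the difference by $O(m/K^2)=O(1/K)$. This proves the second claim.

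For the first claim, it suffices to treat $i=1$, since $c_i\le c_1$. An optimal matching for $\xi^\flat$ costs at most $1+O(1/K)$. Move each of its endpoints that lies in a dense cell to the leader of that cell. Arcs inside a cell of $\mathcal D_1$ are free. Any other arc with an endpoint in $D\in\mathcal D_1$ has length at least $K^{-2}\rho(D)$. By (6), applied to the parent of $D$, this endpoint moves by $O(K^{-4}\rho(D))$. So the cost grows by a factor of at most $1+O(K^{-2})$. Finally, entries of $w$ that were moved can be restored by free arcs. □

### 3.2 Generators

We first record the sense in which the core is one-dimensional.

**Lemma 4** *Core cells have weights $\mu$ with $\rho(C)\le\mu(C)\le P^2\rho(C)$, such that the core children of $C$ have total weight at most $\mu(C)$. A view determines the weights of the core cells in it.*

PROOF. Let $\mu_1(C)$ be $\rho(C)|C\cap\operatorname{supp}w|$, plus $K^3\min(\hat\nu(C),P\rho(C))$ if $C$ is open or dense. Then $\mu_1\ge\rho$ on primary cells and $\mu_1=0$ elsewhere. On level $j$, put
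$$\mu(C)=\max(\rho(C),(h+1-j)\mu_1(C)).$$
The stated bounds follow from $P\ge K^8$.

A cell has at most one core child that is not primary. So by (5), the core children of a primary cell weigh at most $(h-j)(1+3K^{-2})\mu_1(C)+\rho(C)/2\le\mu(C)$. Any other core cell has at most one core child, of half its weight. □

Consequently, a core cell $C$ has at most $P^22^j$ core cells $j$ levels below it, and
$$\sum_{\text{core }C'\preceq C}\rho(C')\le KP^2\rho(C).\tag{8}$$

**The graph.** Let $G$ be the graph on $X$ in which $uv$ is an edge if both $u$ and $v$ lead cells of size at least $K^{-4}\rho(u\wedge v)$. We call $u\wedge v$ the *site* of the edge. Each core cell is the site of $P^{O(1)}$ edges. Flows in $G$ are real antisymmetric functions on the edges, and $\operatorname{len}(F)=\sum_{uv}|uv|\,|F(uv)|$.

Join the leader of each core cell to the leader of its parent whenever they differ. These *tree edges* form a spanning tree of $G$. The tree path from a point of $C\cap X$ to the leader of $C$ stays in $C$ and has length at most $4\rho(C)$.

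For distinct $u,v\in X$, let $u',v'$ lead the cells of size $K^{-4}\rho(u\wedge v)$ containing them. Let $[u,v]$ be the unit flow that follows the tree from $u$ to $u'$, crosses $u'v'$, and follows the tree to $v$. Put $[u,u]=0$. The flow $[u,v]$ stays in $u\wedge v$, and is the single edge $uv$ if that edge exists. By (2),
$$\operatorname{len}([u,v])\le(1+12K^{-2})|uv|.\tag{9}$$

Let $\operatorname{cell}(p,r)$ be the largest cell of size at most $K^2r$ that contains $p$. By (2), it contains every point within distance $r$ of $p$.

**Pivot flows.** Fix an *origin* $o\in X$, and put $t(u)=|ou|$. A pair $(p,q)$ in $X$ with *span* $\ell=t(q)-t(p)>0$ is a *segment* if

- $|pq|\le3\ell$;
- $p$ and $q$ lead cells of size at least $\ell/(16K)$;
- $o$ leads a cell of size at least $K^{-5}t(q)$.

By (2), every segment is an edge of $G$.

For a half-open dyadic interval $J$, its *slab* consists of the core cells $Y$ of size $|J|/K$ with $t(Y)\subseteq J$. Given a segment, let $J(p,q)$ be the dyadic interval that contains $(t(p)+t(q))/2$ and has length in $(\ell/16,\ell/8]$. A cell in its slab is a *candidate* if its leader $\pi$ satisfies
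$$|p\pi|\le3(t(\pi)-t(p)),\qquad|\pi q|\le3(t(q)-t(\pi)).$$
In that case $(p,\pi)$ and $(\pi,q)$ are segments of span at most $5\ell/8$.

If there is no candidate, set $f(p,q)=[p,q]$. Otherwise choose a candidate with probability proportional to $\mu$, call its leader $\pi$ the *pivot*, and set
$$f(p,q)=\mathbb E_\pi[f(p,\pi)+f(\pi,q)].$$
Spans are at least $1/(3R)$, so the recursion ends, and all levels that it uses exist. The flow $f(p,q)$ is an average of paths from $p$ to $q$. Along each of them $t$ increases, and each has length at most $3\ell$.

**The generators.** Our generators are the following circulations and their negatives. Each generator $\gamma$ has a *home* cell and a *price* $s_\gamma$.

1. An edge $uv$, closed up by the tree path. Its home is $u\wedge v$ and its price is $10\rho(u\wedge v)$.
2. A triangle $[u_1,u_2]+[u_2,u_3]+[u_3,u_1]$ on distinct points that lead cells of size at least $K^{-8}\rho(C)$, where $C$ is the lowest cell containing all three. Its home is $C$ and its price is twice its perimeter.
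3. For each origin and each of its segments, $f(p,q)-[p,q]$. Its home is $\operatorname{cell}(p,3\ell)$ and its price is $6\ell$.

Each generator lies inside its home and carries at most 3 units on any edge. It also satisfies
$$\operatorname{len}(\gamma)\le s_\gamma,\qquad K^{-2}\rho(\text{home})\le s_\gamma\le12\rho(\text{home}).$$

**Lemma 5** *The view of a core cell $C$ determines the list of generators whose home is an ancestor of $C$, their prices, and their values on edges with site $C$. Moreover, for some $Q$ with $P\le Q\le P^{O(1)}$:*

*(a) $\sum_\gamma s_\gamma\le Q$;*

*(b) $\sum_\gamma|\gamma(e)|\le Q$ for every edge $e$;*

*(c) the edges in the support of $\gamma$ have total length at most $Qs_\gamma$.*

PROOF. A generator is specified by its type, its sign, and at most three points. Each point leads a core cell in the view of the home. This is immediate except for an origin $o\ne p$. Both $o\wedge p$ and the home have size at most $3K^2t(q)$, so $o$ leads a cell at most $8\kappa$ levels below the higher of the two.

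For types 1 and 2, the points determine the whole circulation. For type 3, consider an edge $e$ with site $C$. Every segment from which the recursion can arrive at $e$ has a home containing both ends of $e$. That home is therefore an ancestor of $C$. The candidates of the segment lie at most $4\kappa$ levels below it. So the view of $C$ determines the probability of every sequence of pivots that ends in $e$.

A view contains $P^{O(1)}$ core cells, so each cell is the home of $P^{O(1)}$ generators. Claims (a)–(c) now follow from (8). □

### 3.3 Decomposing a Circulation

The following lemma is the central step.

**Lemma 6** *For some $H=O(\log^2P)$, every circulation $Z$ in $G$ can be written as $\sum_\gamma\lambda_\gamma\gamma$ with $\lambda\ge0$ and $\sum_\gamma\lambda_\gamma s_\gamma\le H\operatorname{len}(Z)$.*

The generators of type 1 span all circulations. So by linear programming duality, it suffices to fix a linear functional $g$ on flows with $|g(\gamma)|\le s_\gamma$ for all $\gamma$, and to prove $|g(Z)|\le H\operatorname{len}(Z)$.

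Subtracting the gradient of a vertex potential does not change $g$ on circulations. We may thus assume that $g$ vanishes on tree edges. Write $g(u,v)=g([u,v])$. This value depends only on the rounded points $u',v'$, and type 1 gives $|g(u,v)|\le10\rho(u\wedge v)$.

We first note that for any three points of $X$, the sum of $g$ around them is at most three times their perimeter in absolute value. This is trivial if two points coincide. Otherwise, let $C$ be the lowest cell containing all three. If two of them share a cell of size $K^{-4}\rho(C)$, then two terms cancel. The third is at most $10K^{-4}\rho(C)$, which is less than the perimeter by (2). If no two share such a cell, replace each point by the leader of its cell of size $K^{-8}\rho(C)$. This preserves the three values of $g$, changes the perimeter by a factor $1\pm O(K^{-6})$, and gives a generator of type 2. By triangulating, we conclude:
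$$\text{around any closed polygon with at most six vertices, $g$ sums to $O(\text{perimeter})$.}\tag{10}$$

Next we treat paths that advance steadily away from an origin $o$. Write $u\triangleleft v$ if $|uv|\le2(t(v)-t(u))$. This relation is transitive. Fix a *chain* $u_0\triangleleft\dots\triangleleft u_r$ of distinct points of $X$, and put $t_i=t(u_i)$.

Let $\mathcal J$ be the set of dyadic intervals $J\subseteq[t_0,t_r]$ with $K2^{-h}\le|J|\le1$. A cell in the slab of $J$ is *near* if its leader is within distance $50|J|$ of a chain point. It is *good* if its leader is within $52|J|/K$ of a chain point. Let $\operatorname{near}(J)$ and $\operatorname{good}(J)$ be the total weights of these cells.

Call $J$ *occupied* if some $t_i$ lies in its middle half. In that case the cell of $u_i$ is good, so $\operatorname{near}(J)\ge\operatorname{good}(J)\ge|J|/K$. Put $\beta(J)=1-\operatorname{good}(J)/\operatorname{near}(J)$ for occupied $J$, and $\beta(J)=0$ otherwise. This will bound the chance that a pivot misses the chain. A large $\beta(J)$ forces the weight around the chain to drop, and that cannot happen on many scales.

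**Lemma 7** $\sum_{J\in\mathcal J}|J|\beta(J)=O(\log^2P)(t_r-t_0)$.

PROOF. Put
$$\psi(J)=|J|\ln\big(1+K\operatorname{near}(J)/|J|\big)$$
for $J\in\mathcal J$, and $\psi=0$ on other intervals. The chain points that make cells near have $t$-values within $50|J|$ of $J$. Hence the leaders of near cells are within distance $302|J|$ of each other. All near cells therefore lie below one cell of size at most $302K^2|J|$. By Lemma 4, $\psi(J)=O(|J|\log P)$.

Divide $J$ into $K$ equal intervals $J'$. Suppose that $J'\in\mathcal J$ is not among the first two or the last two. Then each near cell of $J'$ lies below a good cell of $J$, because its ancestor of size $|J|/K$ has diameter at most $2|J'|$. Different $J'$ have disjoint slabs. So by Lemma 4, these $J'$ satisfy $\sum\operatorname{near}(J')\le\operatorname{good}(J)$. Using concavity for them, and the bound on $\psi$ for the other four, we get
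$$\sum_{J'}\psi(J')\le|J|\ln\big(1+K\operatorname{good}(J)/|J|\big)+O(|J|\log P/K).$$
If $x\ge x'\ge1$, then $\ln\frac{1+x}{1+x'}\ge\frac{x-x'}{2x}$. It follows that
$$|J|\beta(J)/2\le\psi(J)-\sum_{J'}\psi(J')+O(|J|\log P/K).$$
Sum this over $\mathcal J$. The $\psi$ terms cancel, except for intervals whose $\kappa$-th dyadic ancestor is not in $\mathcal J$. These cover each point at most $\kappa$ times. The error terms sum to $O(\log P)(t_r-t_0)$, since there are at most $K$ scales. □

**Lemma 8** *If $o$ leads a cell of size at least $2K^{-5}t_r$, then*
$$\Big|\sum_{i<r}g(u_i,u_{i+1})-g(u_0,u_r)\Big|=O(\log^2P)(t_r-t_0).$$

PROOF. Let $2J$ be the open interval with the same center as $J$ and twice its length. For $a\le b$, define
$$S(a,b)=\sum_{a\le i<b}g(u_i,u_{i+1}),\qquad
\Psi(a,b)=t_b-t_a+\sum_{J\in\mathcal J:\ 2J\subseteq[t_a,t_b]}|J|\big(\beta(J)+1/K\big).$$
For a segment $(p,q)$, put
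$$E(a,b;p,q)=g(p,u_a)+S(a,b)+g(u_b,q)-g(f(p,q)).$$
Write $\tau=t_b-t_a$ and $\eta=|pu_a|+|qu_b|$. We prove by induction on $b-a\ge1$ that every segment satisfies
$$|E(a,b;p,q)|\le A_1\Psi(a,b)+A_2\eta.\tag{11}$$
Here $A_2$ is a large absolute constant, $A_1$ is a larger one, and $K\ge A_2$. The constants hidden below depend on neither. We use throughout that type 3 gives $|g(f(p,q))-g(p,q)|\le6\ell$.

Let $p',q'$ lead the cells with size in $[\tau/(8K),\tau/(4K))$ that contain $u_a,u_b$. Then $(p',q')$ is a segment with $\eta\le\tau/K$. By (10), the bound (11) for this segment implies
$$|S(a,b)-g(u_a,u_b)|\le A_1\Psi(a,b)+O(\tau).\tag{12}$$
This also holds trivially when $a=b$. So we may use both (11) and (12) for shorter index ranges.

First suppose that $\eta\le\tau/100$, and let $J=J(p,q)$. Then
$$|J|\ge\tau/17,\qquad 2J\subseteq[t_a+0.3\tau,\ t_b-0.3\tau].$$

*Case 1: $J$ is not occupied.* Some $i$ with $a\le i<b$ has $t_{i+1}-t_i\ge\tau/34$. Apply (12) to $(a,i)$ and $(i+1,b)$, and apply (10) to $p,u_a,u_i,u_{i+1},u_b,q$. This gives
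$$|E|\le A_1\big(\Psi(a,b)-\tau/34\big)+O(\tau),$$
which proves (11) when $A_1$ is large.

*Case 2: $J$ is occupied.* Every candidate is near, since its leader is within $3\ell+\eta\le50|J|$ of $u_a$. Conversely, let $\pi$ lead a good cell, and let $u_i$ be within $52|J|/K$ of $\pi$. Then $t_i\in2J$, so $a<i<b$ and $t_i-t_a\ge0.3\tau$. Since $\eta+52|J|/K\le\tau/50$, we have
$$|p\pi|\le2(t_i-t_a)+\tau/50\le3(t_i-t_a-\tau/50)\le3(t(\pi)-t(p)).$$
The same argument applies at $q$. So every good cell is a candidate, and the pivot comes from a good cell with probability at least $1-\beta(J)$.

Let $E_\pi$ be $E$ with $f(p,q)$ replaced by $f(p,\pi)+f(\pi,q)$, so that $E=\mathbb E_\pi E_\pi$. Put $\Psi^-=\Psi(a,b)-|J|(\beta(J)+1/K)$. Whenever $t_i\in2J$, we have $\Psi(a,i)+\Psi(i,b)\le\Psi^-$.

For a good pivot, take $i$ as above. Antisymmetry gives $E_\pi=E(a,i;p,\pi)+E(i,b;\pi,q)$. By induction,
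$$|E_\pi|\le A_1\Psi^-+A_2\eta+104A_2|J|/K.$$
For any other pivot, take $i$ with $t_i$ in the middle half of $J$. Apply (12) to $(a,i)$ and $(i,b)$, and apply (10) to $p,u_a,u_i,u_b,q,\pi$. This gives $|E_\pi|\le A_1\Psi^-+O(|J|)$. Averaging over the pivot,
$$|E|\le A_1\Psi^-+A_2\eta+104A_2|J|/K+O(|J|\beta(J)).$$
This proves (11) when $A_1$ is large.

Now suppose that $\eta>\tau/100$. The cases above give (11) for $(p',q')$. By (10), applied to $p,u_a,p',q',u_b,q$, the values of $E$ for $(p,q)$ and $(p',q')$ differ by $O(\tau+\eta)$. Hence $|E(a,b;p,q)|\le A_1\Psi(a,b)+O(\eta)$. Taking $A_2$ large completes the induction.

The lemma follows from (12) for $(0,r)$, Lemma 7, and the bound $\sum_{J\in\mathcal J}|J|/K\le t_r-t_0$. □

PROOF OF LEMMA 6. Consider a path $v_0,\dots,v_r$ of distinct points of $X$. Its *chord* is $|v_0v_r|$, and its *defect* is $|\sum_ig(v_i,v_{i+1})-g(v_0,v_r)|$. We show by induction on $r$ that
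$$\text{defect}\le H_0(3\cdot\text{length}-\text{chord}),\qquad H_0=O(\log^2P).$$
This is trivial for $r\le1$. Otherwise, let $o$ lead the cell of size $K^{-4}\rho(v_0\wedge v_r)$ containing $v_0$. Then $t(v_r)-t(v_0)\ge\frac34|v_0v_r|$, so $v_0\triangleleft v_r$. Choose an inclusion-maximal subsequence from $v_0$ to $v_r$ that is a chain. Lemma 8 applies to it, since $t(v_r)\le2\rho(v_0\wedge v_r)$.

Let $v_i,v_j$ be consecutive in this chain. Let $l$ be the last index in $(i,j)$ for which $v_i\triangleleft v_l$ fails, or $l=i$ if there is none. Then $v_i\triangleleft v_{l+1}$. By maximality, either $l+1=j$ or $v_{l+1}\triangleleft v_j$ fails. In all cases,
$$t(v_j)-t(v_i)\le\tfrac12|v_iv_l|+|v_lv_{l+1}|+\tfrac12|v_{l+1}v_j|.$$
Cut out the edge $v_lv_{l+1}$, leaving the subpaths from $v_i$ to $v_l$ and from $v_{l+1}$ to $v_j$. Do this for all consecutive pairs. Let $\sigma_1$ be the total length of the edges cut out, and $\sigma_2$ the sum of the chords of the subpaths. Summing the last inequality gives
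$$\tfrac34|v_0v_r|\le t(v_r)-t(v_0)\le\sigma_1+\sigma_2/2.$$

Apply Lemma 8 to the chain, (10) to the quadrilaterals $v_i,v_l,v_{l+1},v_j$, and induction to the subpaths. The defect is at most
$$O(\log^2P)(\sigma_1+\sigma_2)+H_0(3\cdot\text{length}-3\sigma_1-\sigma_2).$$
Since $3\sigma_1+\sigma_2\ge|v_0v_r|+(\sigma_1+\sigma_2)/3$, a large enough $H_0=O(\log^2P)$ closes the induction.

Thus $|g(Z)|\le3H_0\operatorname{len}(Z)$ for every simple cycle $Z$ of $G$. Every circulation is a nonnegative combination of simple cycles without cancellation, so we can take $H=3H_0$. □

### 3.4 The Averaging Procedure

Call a flow *known* if its value on each edge is determined by the view of the edge's site and the answers received so far by ancestors of that site. For a cost function $c$, write $c(F)=\sum_ec(e)|F(e)|$.

**Lemma 9** *Let $c$ be one of the $c_i$, and let $F$ be a known flow whose values are bounded by $\Lambda\ge1$. For some $\Lambda'=\Lambda Q^{O(H/\varepsilon)}$, a total of $O(H^2\varepsilon^{-2}\log\Lambda')$ rounds produce a known flow $F'$ with the same divergence and with values bounded by $\Lambda'$. For every circulation $Z$, it satisfies*
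$$c(F')\le c(F+Z)+\varepsilon(\operatorname{len}(Z)+1).$$

PROOF. Write $F_\lambda=F+\sum\lambda_\gamma\gamma$ and $z=\operatorname{len}(Z)$. We first bound the coefficients needed to compete with $Z$. Put $\Lambda_j=\Lambda Q^{4j}$ and $\bar\Lambda=\Lambda_{\lceil4H/\varepsilon\rceil}$, and take the coefficients from Lemma 6. For some $j<\lceil4H/\varepsilon\rceil$, those in $(\Lambda_j,\Lambda_{j+1}]$ contribute at most $\varepsilon z/4$ to $\sum\lambda_\gamma s_\gamma$. Obtain $\lambda^*$ by setting all coefficients above $\Lambda_j$ to zero.

By Lemma 5, the generators with coefficients above $\Lambda_{j+1}$ are supported on edges of total length at most $QHz/\Lambda_{j+1}$. On these edges $|F_{\lambda^*}|\le2Q\Lambda_j$, so they cost at most $2Hz/Q^2\le\varepsilon z/4$. On the other edges, $F_{\lambda^*}$ differs from $F+Z$ by a flow of length at most $\varepsilon z/4$. Therefore
$$c(F_{\lambda^*})\le c(F+Z)+\varepsilon z/2,\qquad\lambda^*\le\bar\Lambda,\qquad\textstyle\sum s_\gamma\lambda^*_\gamma\le Hz.$$

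The procedure itself does not depend on $Z$. Put $\theta=\varepsilon/(24H)$, and start with all $\lambda_\gamma=1/Q$. In each round, the home of $\gamma$ asks for
$$\nabla_\gamma=\frac1{s_\gamma}\sum_ec(e)\operatorname{sign}(F_\lambda(e))\,\gamma(e)\in[-1,1].$$
Grouping edges by site and using Lemma 5 shows that this has the form (3), with $|\varphi|\le P^{O(1)}$. Given an answer $\hat\nabla_\gamma$ with error at most $\theta$, update
$$\lambda_\gamma\leftarrow\min\big(\bar\Lambda,\ \lambda_\gamma e^{-\theta(\hat\nabla_\gamma+5\theta)}\big).$$

Consider the nonnegative potential
$$\textstyle\sum_\gamma s_\gamma\big(\lambda^*_\gamma\ln(\lambda^*_\gamma/\lambda_\gamma)-\lambda^*_\gamma+\lambda_\gamma\big).$$
It starts at no more than $Hz\ln(Q\bar\Lambda)+1$, and the cap at $\bar\Lambda$ cannot increase it. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $|\hat\nabla_\gamma+5\theta|\le2$. So one round increases the potential by at most
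$$\theta\sum s_\gamma(\lambda^*_\gamma-\lambda_\gamma)\nabla_\gamma+6\theta^2\sum s_\gamma\lambda^*_\gamma
\le\theta\big(c(F_{\lambda^*})-c(F_\lambda)\big)+6\theta^2Hz,$$
where the inequality uses convexity of $c$.

Run $\lceil4H\ln(Q\bar\Lambda)/(\varepsilon\theta)\rceil$ rounds, and let $F'$ be the average of the flows $F_\lambda$ used in them. Summing over the rounds and using convexity again gives
$$c(F')\le c(F_{\lambda^*})+\varepsilon z/4+\varepsilon(z+1)/4.$$
The values of $F'$ are bounded by $\Lambda'=2Q\bar\Lambda$. □

The error in Lemma 9 is proportional to length, which also counts the free edges. The next lemma handles this by letting the free region grow.

**Lemma 10** *Let $F,F^*$ be flows in $G$ with the same divergence, and let $i<I$. There is a circulation $Z$ with*
$$c_{i+1}(F+Z)\le c_i(F^*),\qquad\operatorname{len}(Z)\le2(c_i(F)+c_i(F^*)).$$

PROOF. Contract the cells of $\mathcal D_i$ and delete the edges inside them. Decompose $F^*-F$ in the resulting multigraph into weighted simple cycles without cancellation. Their total weighted length is at most $c_i(F)+c_i(F^*)$. Close each cycle up in $G$ by a tree path of length at most $8\rho(D)$ inside each contracted cell $D$ that it visits.

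Discard the cycles that lie inside a cell of $\mathcal D_{i+1}$, and let $Z$ be the weighted sum of the rest. Then $F+Z=F^*$ on all edges of positive $c_{i+1}$-cost, which proves the first claim.

For a retained cycle, let $C$ be the lowest cell containing it. One of its original edges has site $C$, and so has length at least $K^{-2}\rho(C)$. By (6), the added paths have total length at most $16K^{-4}\rho(C)$. Thus they at most double the length of the cycle. □

We can now specify step 4 of the decoder. Let $F_1$ route $\xi^\circ$ along the tree, sending $\xi^\circ(C)$ units from the leader of each cell $C$ to the leader of its parent. This flow is known. A child of an open cell has $|y(C)|<4P$, since otherwise its parent would be dense. So the values of $F_1$ are at most $5P$. Also, $y^\circ(C)=y(C)$ on examined cells, and below a dense cell at most one cell per level has a nonzero $y^\circ$-count. Hence $\operatorname{len}(F_1)\le4(8K^2+4m)\le K^3$.

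For $i=1,\dots,I-1$, obtain $F_{i+1}$ from $F_i$ by Lemma 9 with cost $c_{i+1}$. Put $V_i=c_i(F_i)$. By (9) and Lemma 3, $G$ has a flow $F^*$ for $\xi^\circ$ with $c_i(F^*)\le\mathrm{opt}_i+\varepsilon\le2$. Lemmas 9 and 10 then give
$$\mathrm{opt}_{i+1}\le V_{i+1}\le\mathrm{opt}_i+\varepsilon(2V_i+6).$$
In particular $V_{i+1}\le V_i/2+4$. So for $i\ge3\kappa+1$ we have $V_i\le9$, and hence $V_{i+1}\le\mathrm{opt}_i+24\varepsilon$. Average over the last $\lceil1/\varepsilon\rceil$ indices. The differences $\mathrm{opt}_{i-1}-\mathrm{opt}_i$ telescope, so the average of $V_i$ is within $26\varepsilon$ of the average of $\mathrm{opt}_i$.

We run this for both choices of $\xi^\circ$. In a final round, the root asks for the required values $V_i$, which again have the form (3). By Lemmas 1 and 3, the difference of the two averages is the desired quantity up to $O(\varepsilon)$.

The numbers $I$, $H$ and $\log Q$ are all $(\kappa/\varepsilon)^{O(1)}$. Each phase adds $O(H\log Q/\varepsilon)$ to $\log\Lambda$. So the total number $T$ of rounds is $(\kappa/\varepsilon)^{O(1)}$, and a moderate $W$ suffices.

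### 3.5 Answering the Questions from the Sketch

Consider a question asked by $C$ in round $r$. For each trial of that round, sum $\varphi$ over the core cells reached from $C$. Conditioned on the earlier rounds, this sum has expectation (3).

Two cells $C',C''$ with lowest common ancestor $B$ are both reached with probability $\rho(C')\rho(C'')/(\rho(B)\rho(C))$. By (8), the second moment of the sum is at most
$$W^2\sum_{\text{core }B\preceq C}\frac{\rho(B)}{\rho(C)}(KP^2)^2\le W^2(KP^2)^3.$$
There are at most $KNWT$ questions. Answer each by a median of means, using $M=O(W^4K^3P^6\log(KNWT))$ trials. This $M$ is moderate. With probability at least $0.99$, all answers are correct within $1/W$.

Each set $\mathcal A_r$ is closed under taking ancestors and contains $\mathcal A_{r+1}$. A round-$r$ answer at a cell of $\mathcal A_{r+1}$ uses only views and earlier answers at cells of $\mathcal A_r$. By induction on $r$, all these answers are determined by the views of the core cells in $\mathcal A_1$. This includes every answer at the root. Those views involve only cells of $\mathcal A_0$, so the marked counts determine them.

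Finally, by (1) and (4), the expected number of marked cells with a nonzero count is at most $4K^2M_1=s/100$. So the decoder recovers the marked counts with probability at least $0.99$. Together with Lemma 1, the total failure probability is at most $0.04$. This proves Proposition 1. □

## 4. FROM COMPARISON TO RECONCILIATION

We return to the original metric, and first remove the assumption that the scale is known.

**Theorem 1** *For every finite metric space, $m\ge1$ and $0<\varepsilon\le1/4$, there is a random linear sketch of $2^{(\log(mL)/\varepsilon)^{O(1)}}$ bits with the following property. Fix a demand $y$ with $\|y\|_1\le4n$ and a sum $w$ of at most $m$ moves. Given $w$, the sketch of $y$ and its random bits, a computationally unrestricted decoder finds $\|y+w\|-\|y\|$ within $\varepsilon(\|y\|+\|w\|)$ with probability at least $0.9$.*

PROOF. Use Proposition 1 for every power of two $R$ in $[1,8m\Phi/\varepsilon]$, with accuracy parameter $\Theta(\varepsilon^2)$, so that its error is at most $\varepsilon^2R/8$. If $w=0$, output zero. Otherwise use the least $R\ge4\|w\|/\varepsilon$, and clip the estimate to $[-\|w\|,\|w\|]$. If decoding fails, output zero.

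The true difference also lies in that interval. If $\|y\|\ge2\|w\|/\varepsilon$, the error is therefore at most $\varepsilon\|y\|$. Otherwise Proposition 1 applies, and the error is at most $\varepsilon^2R/8\le\varepsilon\|w\|$. □

**Theorem 2** *For every finite metric space, $1\le k\le n$ and $0<\varepsilon\le1/4$, there is a public-coin protocol with unrestricted local computation in which Alice sends one message of $2^{(\log(kL)/\varepsilon)^{O(1)}}$ bits. Bob relocates at most $k$ points, and with probability at least $1-1/(4n)$,*
$$\mathrm{EMD}(S_A,S'_B)\le(1+\varepsilon)\,\mathrm{EMD}_k(S_A,S_B).$$

PROOF. Put $x=\mathbf 1_{S_A}-\mathbf 1_{S_B}$ and $\varepsilon'=\varepsilon/12$. Alice sends $O(kL)$ independent sketches of $\mathbf 1_{S_A}$ from Theorem 1, with $m=2k$ and accuracy $\varepsilon'$. By linearity, Bob can form the sketches of $x-z$ for every sum $z$ of at most $k$ moves. There are at most $N^{2k}$ such $z$. Taking medians, he obtains estimates that, with probability at least $1-2^{-L}$, satisfy
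$$\operatorname{est}(z,z')=\|x-z\|-\|x-z'\|\pm\varepsilon'(\|x-z\|+\|z-z'\|)$$
for all pairs $z,z'$ simultaneously.

Let $\mathcal Z$ be the set of vectors $\mathbf 1_{S'_B}-\mathbf 1_{S_B}$ that relocating at most $k$ points can produce. Bob chooses $\hat z\in\mathcal Z$ to minimize
$$\operatorname{score}(z)=\max_{z'\in\mathcal Z}\big(\operatorname{est}(z,z')-\varepsilon'\|z-z'\|\big).$$
Let $z^*$ minimize $\|x-z\|$ over $\mathcal Z$. Put $V^*=\|x-z^*\|\le\mathrm{EMD}_k(S_A,S_B)$ and $V=\|x-\hat z\|$. Then $\operatorname{score}(z^*)\le\varepsilon'V^*$. Since $\|\hat z-z^*\|\le V+V^*$, we also have
$$\operatorname{score}(\hat z)\ge V-V^*-\varepsilon'V-2\varepsilon'(V+V^*).$$
Hence $(1-3\varepsilon')V\le(1+3\varepsilon')V^*$, which gives $V\le(1+\varepsilon)V^*$. □

The selection rule in this proof works for any nonempty family $\mathcal Z$ of sums of at most $k$ moves. This gives the following variant.

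**Corollary 1** *With one message in each direction, the guarantees of Theorem 2 hold with all inserted points taken from $S_A$.*

PROOF. Bob sends his sketches first. Alice applies the selection rule to the vectors $\mathbf 1_{S^+}-\mathbf 1_{S^-}$ with $S^+\subseteq S_A$, $S^-$ an arbitrary multiset in $U$, and $|S^+|=|S^-|\le k$. She returns her sketches and the chosen $S^+$.

The cost of her choice is the EMD between $(S_A\setminus S^+)\cup S^-$ and $S_B$. Replacing each point of $S^-$ by its partner in an optimal matching does not increase this cost. Bob can therefore apply the rule again, with $S^+$ fixed and $S^-\subseteq S_B$. Using accuracy $\varepsilon/3$ both times gives ratio at most $1+\varepsilon$. □

**Remarks.** Bob enumerates $N^{O(k)}$ pairs of repairs, and we have not tried to reduce the exponent in the message length. Theorem 2 shows what one message can convey, and does not give a practical protocol. We leave open whether ratio $1+\varepsilon$ in every metric is compatible with communication nearly linear in $k$, or with efficient decoding.

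## 5. REFERENCES

[1] A. Andoni, K. Do Ba, P. Indyk, and D. Woodruff. Efficient sketches for earth-mover distance, with applications. In *FOCS*, 2009.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[4] A. Backurs, P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076, 2015.

[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[6] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[7] D. Chen, C. Konrad, K. Yi, W. Yu, and Q. Zhang. Robust set reconciliation. In *SIGMOD*, 2014.

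[8] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society, 1993.

[9] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[10] P. Indyk and E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In *STOC*, 2011.

[11] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[12] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[13] X. Mao and A. Rubinstein. A $(1+\varepsilon)$-approximation algorithm for edit distance, 2026, as described in [17].

[14] Y. Minsky, A. Trachtenberg, and R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Transactions on Information Theory*, 49(9), 2003.

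[15] M. Mitzenmacher and T. Morgan. Robust set reconciliation via locality sensitive hashing. In *PODS*, 2019.

[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.

[18] M. Saks and C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. In *FOCS*, 2010.

[19] J. Sherman. Generalized preconditioning and network flow problems. arXiv:1606.07425, 2016.
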